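# Sharp Limits for Multifidelity Approximate Bayesian Computation with Finitely Many Continuation Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multifidelity approximate Bayesian computation (ABC) uses a cheap simulation to set the probability of continuing to an expensive one. The early accept/reject algorithm of Prescott and Baker has two such probabilities, and its authors proposed allowing $R$ of them. We determine how much can be gained, for optimally tuned samplers in the large-budget limit.

Suppose first that efficiency is measured by effective sample size, the low-fidelity cost is negligible, and the mean high-fidelity cost is the same for all proposals. If early accept/reject with its best acceptance region has speed-up $S$, then no choice of early decision and continuation probability has speed-up above $KS^2$. The constant $K\approx2.7$ is explicit and best possible.

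Next, for general costs and bounded estimands, fix an early decision that is no worse in weighted mean square than always rejecting. Among problems where unrestricted continuation probabilities give speed-up at most $S$, we find the worst-case factor lost by allowing only $R\ge2$ values. We obtain it to within a factor of 30 for all $R$ and $S$, and with its exact leading constant as $R\to\infty$. For fixed $R$ it has order $S^{1/R}$. Guaranteeing half of the available speed-up takes asymptotically about $0.335\log S$ values.

## 1. Introduction

Approximate Bayesian computation (ABC) calibrates a stochastic model by simulating it at many proposed parameter values and keeping those whose output is close to the data [1]. When simulation is slow, a cheap low-fidelity model can be run first and used to set the probability of continuing to the high-fidelity model. Reweighting leaves the target unchanged.

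Lazy ABC [2] uses this device to reject proposals early. The multifidelity algorithm of Prescott and Baker [3] also accepts them early. It has one continuation probability for each outcome of the low-fidelity decision, and its performance depends on one point of the receiver operating characteristic (ROC) curve. The discussion in [3] proposes using $R$ probabilities, attached for example to nested thresholds, and leaves the potential of this extension open.

The best unrestricted continuation probability is known. Prangle [2] derived it for early rejection. Prescott, Warne and Baker [4] optimised the mean number of high-fidelity replicates, and implemented a piecewise-constant approximation. Angelopoulos et al. [5] solved the corresponding problem for estimating a mean with a cheap predictor. These are forms of Neyman allocation [6], whose optimality among adaptive designs is studied by Armstrong [7]. To our knowledge, this work does not determine how far a rule with two values, or with $R$ values, can fall behind.

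We treat the question as one of quantising the Bhattacharyya affinity $\beta$ between a variance measure and a cost measure. Large speed-ups correspond to small $\beta$. Existing worst-case quantisation bounds concern relative losses in mutual information [8] or in $1-\beta$ [9], and do not control the relative change in a small $\beta$. For two cells, Kailath's inequalities [10] imply that some quantiser has affinity at most $\sqrt{2\beta}$, and Mosonyi and Hiai [11] study two-outcome Rényi divergences of tensor powers. The two-cell exponent is therefore classical at the level of affinities. Our contributions are the sharp constants, the dependence on $R$, and the consequences for ABC.

Section 2 defines the speed-up and a ceiling $S^\star$ that no adaptive black-box algorithm can exceed, in a local minimax sense. Section 3 shows that $S^\star$ is at most $K$ times the square of the best early accept/reject speed-up, with $K$ sharp. This assumes the effective sample size criterion, constant high-fidelity cost and zero low-fidelity cost; a positive low-fidelity cost adds an explicit term. Section 4 determines the worst-case loss from using $R$ values for general costs and estimands, under a mild accuracy condition on the early decision. Section 5 gives two examples, and Section 6 discusses the scope of the results.

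## 2. Multifidelity ABC and its efficiency

### 2.1. Weights and speed-up

Draw $\theta$ from the prior, simulate $\tilde y$ from the low-fidelity model, and let $P$ be the law of $X=(\theta,\tilde y)$. A high-fidelity simulation $y$, possibly coupled to $\tilde y$, gives the decision $w=\mathbb I(y\in\Omega(\epsilon))$, where $\Omega(\epsilon)$ is a neighbourhood of the data. Put
$$m(X)=\mathbb P(w=1\mid X),\qquad Z=\mathbb E(m)>0 .$$
We estimate $\bar F=\mathbb E(Fm)/Z$ for a bounded function $F(\theta)$. Write $\Delta=F-\bar F$ and assume $\mathbb E(\Delta^2m)>0$.

The mean low-fidelity cost is $\tilde c\ge0$. The mean high-fidelity cost given $X$ is $c(X)>0$, with $\mathbb E(c)<\infty$. Set $\rho=\tilde c/(\tilde c+\mathbb E(c))$. We call these ingredients a *problem*.

An *early decision* $g(X)\in[0,1]$ and a *continuation probability* $\eta(X)\in(0,1]$ define the weight
$$w_{\rm mf}=g+\frac{\mathbb I(U<\eta)}{\eta}(w-g),\qquad U\sim{\rm Unif}(0,1).$$
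Its conditional mean is $m$. Its conditional second moment is $m+(\eta^{-1}-1)r_g$, where
$$r_g=\mathbb E\big((w-g)^2\mid X\big)=m(1-m)+(m-g)^2 .$$
As in [3], the asymptotic product of variance and cost for the self-normalised estimator is $\phi/Z^2$, with
$$\phi(g,\eta)=\mathbb E\Big(\Delta^2\big[m+(\eta^{-1}-1)r_g\big]\Big)\big(\tilde c+\mathbb E(\eta c)\big).\tag{2.1}$$
Taking $\Delta^2\equiv1$ gives the effective sample size (ESS) criterion. This is also the variance criterion for any $F$ with values $\pm1$ and $\bar F=0$.

The baseline is rejection sampling, $\eta\equiv1$, with $\phi_1=\mathbb E(\Delta^2m)(\tilde c+\mathbb E(c))$. The *speed-up* is $S(g,\eta)=\phi_1/\phi(g,\eta)$. We compare three of its suprema:

- $S_\infty(g)$, over all $\eta$;
- $S_R(g)$, over all $\eta$ with at most $R$ values;
- $S_{\rm ar}$, over early accept/reject rules: $g=\mathbb I(X\in A)$ for some region $A$, with $\eta=\eta_1$ on $A$ and $\eta=\eta_2$ elsewhere.

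### 2.2. Variance and cost measures

Call $g$ *admissible* if $v_0=\mathbb E(\Delta^2(m-r_g))\ge0$. This holds for $g=0$, for $g=m$ and for $g=\mathbb I(m>1/2)$. For a binary decision it says that the $\Delta^2$-weighted true positive probability is at least the weighted false positive probability. The strict version is the condition under which the objective in [3] has an unconstrained minimiser.

For admissible $g$, adjoin a point $*$ with $\eta(*)=1$ and define the probability measures
$$V=\frac{\Delta^2r_g\,P+v_0\,\delta_*}{\mathbb E(\Delta^2m)},\qquad C=\frac{c\,P+\tilde c\,\delta_*}{\tilde c+\mathbb E(c)} .\tag{2.2}$$
Then $1/S(g,\eta)=\int\eta^{-1}dV\int\eta\,dC$. For any finite measures $V,C$ and any positive function $\zeta$, write
$$H(\zeta)=\frac12\int\zeta\,dC+\frac12\int\zeta^{-1}dV .$$
With the measures (2.2), the arithmetic–geometric mean inequality gives
$$S(g,\eta)^{-1/2}=\min_{\lambda>0}H(\lambda\eta).\tag{2.3}$$

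We use two further elementary facts. First,
$$\inf_{\zeta>0} H(\zeta)=\beta(V,C):=\int\sqrt{dV\,dC}.\tag{2.4}$$
The infimum is approached by clipping $\sqrt{dV/dC}$ to $[1/n,n]$, since clipping adds at most the total mass of $V+C$ divided by $2n$.

Second, let $x_i=\sin^2\alpha_i$ with $\alpha_i\in[0,\pi/2]$. Then
$$\inf_{0<s\le1}\Big(1-x_2+\frac{x_2}{s}\Big)\big(x_1+(1-x_1)s\big)=\sin^2\min\Big\{\alpha_1+\alpha_2,\frac\pi2\Big\}\le(\sqrt{x_1}+\sqrt{x_2})^2 .\tag{2.5}$$
Indeed, the unconstrained minimiser is $s=\tan\alpha_1\tan\alpha_2$, which is at most one exactly when $\alpha_1+\alpha_2\le\pi/2$. The boundary cases are immediate.

### 2.3. A ceiling for adaptive algorithms

Define
$$S^\star=\frac{\phi_1}{\big(\mathbb E\,|\Delta|\sqrt{c\,m(1-m)}\big)^2}\in(1,\infty].$$

An *adaptive algorithm* knows $P$ and $F$. It sequentially chooses values of $X$, possibly at random and with repetition. For each it observes the output and cost of a fresh high-fidelity simulation conditional on that value. It stops after a bounded number of simulations, the bound being arbitrary, and returns any estimate. This covers replication and adaptive parameter proposals, and it makes low-fidelity simulation free.

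Let $\mathcal N_\delta$ be the set of high-fidelity simulators whose conditional law of output and cost has density in $[1-\delta,1+\delta]$ with respect to the given one.

**Proposition 2.1.**

(i) Every pair $(g,\eta)$ has $S(g,\eta)\le\min\{S^\star,1/\rho\}$. If $\rho=0$, then $S_\infty(m)=S^\star$.

(ii) Fix $\delta\in(0,1)$. Let $\hat F_B$ be the output of an adaptive algorithm whose expected high-fidelity cost is at most $B$ throughout $\mathcal N_\delta$. Then
$$\liminf_{B\to\infty}\ B\sup_{\mathcal N_\delta}\mathbb E(\hat F_B-\bar F)^2\ \ge\ \frac{\phi_1}{Z^2S^\star},$$
where $\bar F$ on the left is computed for the simulator in question.

This is a Neyman-type bound in the spirit of [7], included to fix the benchmark. The next lemma accounts for the low-fidelity cost. A superscript $0$ refers to the same problem with $\tilde c=0$, so that $S^{\star0}=(1-\rho)S^\star$.

**Lemma 2.2.** For every $(g,\eta)$ there is $\lambda\ge1$ such that $\eta'=\min\{1,\lambda\eta\}$ satisfies
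$$S(g,\eta')^{-1/2}\le\sqrt\rho+\sqrt{(1-\rho)/S^0(g,\eta)} .$$

Both statements are proved in Appendix A.

## 3. Limits on improving early accept/reject

If no acceptance region performs well, the whole ROC curve must stay away from the point of perfect classification. The following lemma turns such a constraint into a lower bound.

**Lemma 3.1.** Let $V,C$ be finite measures. Let $f:[0,\infty)\to[0,\infty)$ be non-increasing, absolutely continuous and eventually zero. If $V(\zeta\le z)\ge f\big(C(\zeta>z)\big)$ for every $z>0$, then
$$H(\zeta)\ge\ell(f):=\int_0^\infty\sqrt{-f'(x)}\,dx .$$

*Proof.* By Tonelli's theorem,
$$2H(\zeta)=\int_0^\infty\big[C(\zeta>z)+z^{-2}V(\zeta\le z)\big]dz .$$
For every $x_1\ge0$ we have $x_1+z^{-2}f(x_1)\ge\int_0^\infty\min\{1,-f'(x)/z^2\}\,dx$. Apply this with $x_1=C(\zeta>z)$ and integrate in $z$, using $\int_0^\infty\min\{1,b/z^2\}\,dz=2\sqrt b$. ∎

The bound is tight when $f$ is convex and $f(0)\le1$. Take $C$ to be Lebesgue measure on an interval $(0,x_{\max}]$ with $f(x_{\max})=0$, and take $V=(1-f(0))\delta_0-f'(x)\,dx$. Since $-f'$ is non-increasing,
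$$\beta(V,C)=\ell(f),\qquad V(A^c)\ge f(C(A))\ \text{ for every }A.\tag{3.1}$$
The inequality also holds for randomised regions. We call $(V,C)$ the *extremal pair* of $f$.

To state the constant, put $\chi(s)=(1+4s^2)^{-1/4}$ for $s<\sqrt2$ and $\chi(s)=1$ otherwise. Define
$$I(u)=2\int_0^1\sqrt{v(1-v)}\,\chi(uv)\,dv,\qquad K=\sup_{u>0}I(u)^{-2}.$$
We show below that $16/\pi^2\le K\le32/\pi^2$. Numerical quadrature gives $K\approx2.7$.

**Theorem 3.2.** Suppose that $\Delta^2\equiv1$ and that $c$ is constant. Then
$$S_{\rm ar}^{-1/2}\le\sqrt\rho+(K/S^\star)^{1/4},$$
even if $A$ is restricted to regions of the form $\{m>z\}$. In particular,
$$S^\star\le K\,S_{\rm ar}^2\qquad\text{when }\rho=0 ,$$
and this fails for every smaller constant.

*Proof.* By Lemma 2.2 and the identity $S^{\star0}=(1-\rho)S^\star$, it suffices to treat $\rho=0$.

For a region $A$, let $Zx_1$ and $Zx_2$ be its false positive and false negative probabilities. Then $p=P(A)=Z(1+x_1-x_2)$, and (2.1) becomes
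$$\frac1S=\big(1+x_1(\eta_1^{-1}-1)+x_2(\eta_2^{-1}-1)\big)\big(p\eta_1+(1-p)\eta_2\big).\tag{3.2}$$
In this proof we use the measures $V=mP/Z$ and $C=(1-m)P/Z$. Thus
$$x_1=C(A),\qquad x_2=V(A^c),\qquad (S^\star)^{-1/2}=\sqrt Z\,\beta(V,C).$$

*The inequality.* Let $k$ be the infimum of $S^{-1/2}$ over regions $\{m>z\}$, $z\in\mathbb R$, and over $\eta_1,\eta_2$. We may assume $k>0$.

Letting $\eta_1,\eta_2\to0$ in a fixed ratio, and then optimising the ratio, gives $k\le\sqrt{px_1}+\sqrt{x_2}$. Taking $\eta_1=1$ and using (2.5) gives $k\le\sqrt p+\sqrt{x_2}$. Hence each such region satisfies
$$k\le\sqrt Z\,b(x_1)+\sqrt{x_2},\qquad b(x)=\sqrt{(1+x)\min\{1,x\}} .$$
With $u=k/\sqrt Z$, this says that $x_2\ge f(x_1)$ for
$$f(x)=Z\,(u-b(x))_+^2 .\tag{3.3}$$
The substitution $s=b(x)$ has $dx=2s\chi(s)^2ds$, so
$$\ell(f)=2\sqrt Z\int_0^u\sqrt{s(u-s)}\,\chi(s)\,ds=\sqrt Z\,u^2I(u).$$
The upper level sets of every clipping of $\sqrt{m/(1-m)}$ have the form $\{m>z\}$. Lemma 3.1 and (2.4) therefore give
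$$(S^\star)^{-1/2}\ge Zu^2I(u)\ge k^2/\sqrt K .$$

*Sharpness.* We first record two lower bounds on (3.2), valid for every region:
$$S^{-1}\ge p\min\{x_1,1\},\qquad S^{-1/2}\ge\sqrt{p\min\{x_1,1-x_2\}}+\sqrt{(1-p)x_2}.\tag{3.4}$$
The first factor in (3.2) is at least $\min\{x_1,1\}/\eta_1$, which gives the first bound. It is also at least $\min\{x_1,1-x_2\}/\eta_1+x_2/\eta_2$, so the second follows by Cauchy–Schwarz.

Fix $u>0$ and let $Z$ be small. The function $b$ is a minimum of two concave functions, so (3.3) is convex. Take its extremal pair with $x_{\max}=(1-Z)/Z$. Define a problem by $P=Z(V+C)$ and $m=dV/d(V+C)$, and append to the parameter an independent uniform sign to serve as $F$. By (3.1), $(S^\star)^{-1/2}=Zu^2I(u)$, and every region has
$$\sqrt Z\,b(x_1)+\sqrt{x_2}\ge u\sqrt Z .$$

Consider a rule with $1/S\le u^2Z$. Either $x_1\le1$, so that $p\le2Z$, or the first bound in (3.4) gives $p\le u^2Z$. The second bound then gives $x_2=O(Z)$, and also
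$$S^{-1/2}\ge(1-x_2)\sqrt Z\,b(x_1)+\sqrt{(1-p)x_2}\ge(1-O(Z))\,u\sqrt Z ,$$
uniformly over such rules. Thus $S^\star/S_{\rm ar}^2\ge(1-O(Z))I(u)^{-2}$. Let $Z\to0$ and take the supremum over $u$. ∎

Since $\chi\le1$, we have $K\ge16/\pi^2$. Replacing $b(x)$ by the larger function $\sqrt{2x}$ proves the inequality with constant $32/\pi^2$, so sharpness gives $K\le32/\pi^2$.

Under its assumptions, the theorem leaves two possibilities. Either early accept/reject is within a factor of four of the limit $1/\rho$ set by the low-fidelity cost, or $S^\star\le16KS_{\rm ar}^2$. If $m$ decreases with the low-fidelity distance from the data, choosing the region amounts to choosing the low-fidelity threshold.

## 4. Performance with $R$ continuation probabilities

We now allow general $F$ and $c$, fix an admissible early decision, and vary the number of values of $\eta$. The lower bounds use the following construction.

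**Lemma 4.1.** Let $V,C$ be probability measures with affinity $\beta>0$. Let $\beta_R$ be the infimum of $H(\zeta)$ over positive $\zeta$ with at most $R$ values. For every $\delta\in(0,1)$ there is a problem with $\Delta^2=c=1$ and $\rho=0$ such that
$$\beta\le S_\infty(0)^{-1/2}\le\beta+\sqrt\delta,\qquad S_R(g)^{-1/2}\ge(1-\delta)\beta_R\ \text{ for every }g .$$

*Proof.* Let $\theta$ consist of a point with law $P'=(1-\delta)C+\delta V$ and an independent uniform sign $F$. The low-fidelity model returns the point. Set $m=\delta^2\,dV/dP'\le\delta$.

For $g=0$ the point $*$ has no mass, so (2.3) and (2.4) give $S_\infty(0)^{-1/2}=\beta(V,P')$. This lies in $[\beta,\beta+\sqrt\delta]$ by concavity and subadditivity of the square root.

For any $g$, the conditional second moment of the weight is at least $m(1-m)/\eta\ge(1-\delta)m/\eta$. Since $P'\ge(1-\delta)C$,
$$1/S(g,\eta)\ge(1-\delta)^2\int\eta^{-1}dV\int\eta\,dC ,$$
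where both integrals are also averaged over the sign. The square root of the product of integrals is the minimum over $\lambda$ of the sign average of $H(\lambda\eta)$. This is at least $\beta_R$. ∎

### 4.1. Two values

For $0\le k\le1$ define
$$G(k)=\int_0^k\sqrt{\frac{k^2-x^2}{1-x^2}}\,dx\ \ge\ \frac{\pi k^2}{4}.$$
This function is continuous and strictly increasing, and $G(k)\sim\pi k^2/4$ as $k\to0$.

**Theorem 4.2.** For every problem and every admissible $g$,
$$S_\infty(g)^{-1/2}\ge G\big(S_2(g)^{-1/2}\big),\qquad\text{and hence}\qquad S_\infty(g)\le\frac{16}{\pi^2}\,S_2(g)^2 .$$
For each $k\in(0,1)$ there is a sequence of problems with $S_2(0)\to k^{-2}$ and $S_\infty(0)\to G(k)^{-2}$.

*Proof.* Write $k=S_2(g)^{-1/2}=\sin\gamma$ with $\gamma\in[0,\pi/2]$, and use the measures (2.2).

Every non-empty upper level set $A$ of a continuation probability contains $*$. We may therefore continue with probability $1$ on $A$ and $s\le1$ elsewhere. By (2.5), the angles associated with $x_1=C(A)$ and $x_2=V(A^c)$ satisfy $\alpha_1+\alpha_2\ge\gamma$. This also holds when $A$ is empty.

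Lemma 3.1 thus applies to every $\lambda\eta$, with $f(\sin^2\alpha)=\sin^2\big((\gamma-\alpha)_+\big)$ and $f=0$ beyond $1$. Moreover,
$$\ell(f)=\int_0^\gamma\sqrt{\sin2\alpha\,\sin(2\gamma-2\alpha)}\,d\alpha=\int_0^\gamma\sqrt{k^2-\sin^2(2\alpha-\gamma)}\,d\alpha=G(k).$$
The inequality follows from (2.3).

For sharpness, fix $k=\sin\gamma\in(0,1)$. The slope $-f'=\sin2\gamma\cot2\alpha-\cos2\gamma$ decreases in $\alpha$, so $f$ is convex. Its extremal pair with $x_{\max}=1$ has $\beta=G(k)$ and $\beta_2\ge k$, by (3.1) and (2.5). As $\delta\to0$, Lemma 4.1 gives $S_\infty(0)\to G(k)^{-2}$ and $\limsup S_2(0)\le k^{-2}$. The inequality just proved then forces $S_2(0)\to k^{-2}$. ∎

### 4.2. Any number of values

For $S>1$ and $R\ge2$, define the worst-case loss
$$\mathcal L_R(S)=\sup\frac{S_\infty(g)}{S_R(g)},$$
where the supremum is over all problems and admissible $g$ with $S_\infty(g)\le S$. Throughout this section,
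$$L=\tfrac12\log S,\qquad t=L/R,\qquad\text{so that } S^{1/R}=e^{2t}.$$

**Theorem 4.3.**

(i) For all $R\ge2$ and $S>1$,
$$\Lambda\le\mathcal L_R(S)\le30\Lambda,\qquad \Lambda=\max\left\{\frac{S^{1/R}}{(R+1)^2},\ \Big(\frac{\sinh t}{t}\Big)^2\right\}.$$

(ii) If $R\to\infty$ and $t/R\to0$, then $\mathcal L_R(S)\sim(\sinh t/t)^2$.

(iii) If $R\to\infty$ and $t/R\to a\in(0,\infty]$, then
$$\mathcal L_R(S)\sim\frac{e^2}{4}\,M(a)^2\,\frac{S^{1/R}}{R^2},\qquad M(a)=\max_{n=1,2,\dots}n\,e^{-(n-1)a},$$
with $M(\infty)=1$.

The lower bounds hold even if the $R$-valued rule may choose its own early decision.

**Corollary 4.4.** Fix $\vartheta\in(0,1)$ and let $t_\vartheta>0$ solve $(t/\sinh t)^2=\vartheta$. The least $R$ with $\mathcal L_R(S)\le1/\vartheta$ is asymptotic to $\log S/(2t_\vartheta)$ as $S\to\infty$.

**Corollary 4.5.** For every problem with $S^\star<\infty$ and every $R\ge2$,
$$S_R(m)^{-1/2}\le\sqrt\rho+\sqrt{\mathcal L_R(S^\star)/S^\star}.$$
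In particular, $S_R(m)\ge(S^\star)^{1-1/R}/30$ when $\rho=0$.

*Proof of the corollaries.* For the first, apply part (ii) with $R=\lceil L/t'\rceil$ for fixed $t'$ on either side of $t_\vartheta$, and note that $\mathcal L_R$ is non-increasing in $R$. For the second, Proposition 2.1 gives $S^0_\infty(m)=(1-\rho)S^\star$. Hence $S^0_R(m)\ge(1-\rho)S^\star/\mathcal L_R(S^\star)$. Now apply Lemma 2.2, and note that $\Lambda\le S^{1/R}$. ∎

Since $t_{1/2}\approx1.49$, retaining half of the speed-up takes asymptotically one value for each factor of about 20 in $S$. In part (iii), the maximising integer changes at each $a=\log(1+1/n)$. The next two subsections prove Theorem 4.3.

### 4.3. Rounding a continuation probability

Let $q:[0,R]\to\mathbb R$ be non-decreasing. For $0\le s\le R-1$ put
$$E_\pm(s)=\int_s^{s+1}e^{\pm q(v)}\,dv,\qquad z(s)=\sqrt{E_+(s)/E_-(s)} .$$
The function $z$ is continuous and non-decreasing.

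> **Algorithm 1. Rounding to $R$ values**
>
> Input: a continuation probability $\eta$ with $S(g,\eta)>0$, and a function $q$ as above.
>
> 1. Set $\zeta=\lambda\eta$, where $\lambda$ attains the minimum in (2.3).
> 2. At each point, including $*$, let $s$ be the least value in $[0,R-1]$ with $z(s)\ge\zeta$. If there is none, set $s=R-1$.
> 3. Draw one $\omega\sim{\rm Unif}(0,1)$, shared by all points. Set $\hat s=\omega+\lceil s-\omega\rceil$ and $\hat\zeta=e^{q(\hat s)}$.
> 4. Return $\hat\eta=\hat\zeta/\hat\zeta(*)$.

The output has at most $R$ values and is a non-decreasing function of $\eta$. In particular, $\hat\eta\le1$. If $\eta$ decreases with the low-fidelity distance, the cells are the shells between nested thresholds proposed in [3].

**Lemma 4.6.** With $\kappa=\max_s\sqrt{E_+(s)E_-(s)}$,
$$\sqrt{\mathcal L_R(S)}\le\kappa+\tfrac12e^L\big(E_+(0)+E_-(R-1)\big).$$

*Proof.* At each point, $\hat s$ is uniform on $[s,s+1)$, so $\mathbb E_\omega\hat\zeta^{\pm1}=E_\pm(s)$.

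If $\zeta\ge z(0)$, then $z(s)\le\zeta$ and $E_+(s)\le\kappa\zeta$. Otherwise $s=0$. Likewise, if $\zeta\le z(R-1)$ then $E_-(s)\le\kappa/\zeta$, and otherwise $s=R-1$. Integrating against the probability measures $C$ and $V$ gives
$$\mathbb E_\omega H(\hat\zeta)\le\kappa H(\zeta)+\tfrac12\big(E_+(0)+E_-(R-1)\big).$$
By (2.3), the left side is at least $S_R(g)^{-1/2}$. Let $S(g,\eta)\to S_\infty(g)$ and multiply by $S_\infty(g)^{1/2}\le e^L$. ∎

*Proof of the upper bounds in Theorem 4.3.* For $0<h\le\tau$ take
$$q(s)=(2\lfloor s\rfloor-R+1)\tau+\big(2(s-\lfloor s\rfloor)-1\big)h .$$
This gives a randomly shifted geometric grid. For an infinite grid, the device and the resulting factor $\sinh\tau/\tau$ are familiar from power-of-two rounding in inventory theory [12].

The image under $q$ of Lebesgue measure on $[s,s+1]$ lies in $[q(s),q(s)+2\tau]$ and has density at most $1/(2h)$. Hence $\kappa\le\sinh\tau/h$. Also $E_+(0)=E_-(R-1)=e^{-(R-1)\tau}\sinh h/h$. Therefore
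$$\sqrt{\mathcal L_R(S)}\le\frac{\sinh\tau+e^{Rt-(R-1)\tau}\sinh h}{h}.\tag{4.1}$$
We also use that $\log(\sinh x/x)$ has derivative in $(0,1)$.

For (i), if $t\ge R-1$ take $h=R$ and $\tau=t+1$. The right side of (4.1) is at most $e^{t+1}/R\le\tfrac32e\sqrt\Lambda$. If $t<R-1$ take $h=\tau=Rt/(R-1)\le t+1$. The right side is then $2\sinh\tau/\tau\le2e\sqrt\Lambda$. Finally, $4e^2<30$.

For (ii), take $h=\tau=(Rt+\log R)/(R-1)=t+o(1)$. The right side is
$$(1+1/R)\,\frac{\sinh\tau}{\tau}=(1+o(1))\,\frac{\sinh t}{t}.$$

For (iii) with $a=\infty$, take $h=R$ and $\tau=t+1+\log R/(R-1)$. The right side is at most
$$\frac{e^{t+1}}{2R}\Big(R^{1/(R-1)}+\frac1R\Big)=(1+o(1))\,\frac{e^{t+1}}{2R}.$$

For finite $a$ we use an unevenly spaced grid, constructed in Appendix B. ∎

### 4.4. Worst-case problems

*Proof of the lower bounds in Theorem 4.3.* Let $\nu$ be a probability measure on $[-L,L]$. Put $dV=e^{u-L}d\nu(u)$ and $dC=e^{-u-L}d\nu(u)$, and complete them to probability measures by atoms at two distinct extra points. Then $\beta=e^{-L}$ and
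$$H(\zeta)\ge e^{-L}\int\cosh(\log\zeta(u)-u)\,d\nu(u).$$
Write $d(u,\Gamma)$ for the distance from $u$ to a finite set $\Gamma\subset\mathbb R$. Lemma 4.1 with $\delta\to0$ gives
$$\sqrt{\mathcal L_R(S)}\ge\inf_{1\le|\Gamma|\le R}\int\cosh d(u,\Gamma)\,d\nu(u),\tag{4.2}$$
whatever early decision the $R$-valued rule uses. We make three choices of $\nu$.

*The uniform measure.* Here $\nu\{d(\cdot,\Gamma)\le x\}\le x/t$. The distance therefore stochastically dominates a uniform variable on $[0,t]$, and the integral in (4.2) is at least $\sinh t/t$.

*Equally spaced atoms.* Put equal masses at $R+1$ points spaced $2t$ apart. Two of them share a nearest point of $\Gamma$, so their distances to $\Gamma$ sum to at least $2t$. By convexity, the integral is at least $2\cosh t/(R+1)\ge e^t/(R+1)$.

These two choices give the lower bounds in (i) and (ii).

*Equally spaced intervals.* For (iii), fix an integer $n\ge1$ and lengths $W>2D>0$. Let $\nu$ be uniform on $R+n$ intervals of length $W$, with centres spaced $2\tau$ apart, where
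$$\tau=\frac{L-W/2}{R+n-1}.$$
These fit exactly into $[-L,L]$, and $\tau>W$ for large $R$. Remove a piece of length $D$ from each end of each interval, and call what remains its *core*.

An interval of length $2\tau$ meets the cores in total length at most $W-2D$. Hence the core points with $d(u,\Gamma)>\tau$ have total length at least $n(W-2D)$. Within one core these points form an interval, because $2\tau>W$.

Suppose such an interval has length $l>0$ and midpoint $u_0$. Every point of $\Gamma$ is at distance at least $\tau+l/2$ from $u_0$, so $d(u,\Gamma)\ge\tau+l/2-|u-u_0|$. Using $\cosh x\ge e^x/2$ and $e^x\ge ex$,
$$\int_{|u-u_0|\le l/2+D}\cosh d(u,\Gamma)\,du\ \ge\ (1-e^{-D})\,e^{\tau+l/2}\ \ge\ (1-e^{-D})\,\frac{e^{\tau+1}}{2}\,l .$$
The range of integration lies inside the original interval of length $W$. Summing over the cores gives
$$\sqrt{\mathcal L_R(S)}\ge(1-e^{-D})\Big(1-\frac{2D}{W}\Big)\frac{n}{R+n}\,\frac{e^{\tau+1}}{2}.$$

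For finite $a$ we have $\tau-t\to-(n-1)a$. For $a=\infty$ take $n=1$, so that $\tau-t\to0$. Let $R\to\infty$, then $W\to\infty$, then $D\to\infty$, and maximise over $n$. ∎

## 5. Examples

Both examples have $\Delta^2\equiv1$ and $\rho=0$.

### 5.1. A deterministic approximation to a noisy model

Quadratic gains already occur in a very simple problem. Let $\theta\sim{\rm Unif}(-2,2)$, $\tilde y=\theta$ and $y=\theta+\sigma\xi$, with $\xi\sim{\rm Unif}(-1,1)$ and $0<\sigma<1$. Accept when $|y|<1$, and take $F={\rm sign}\,\theta$ and $c=1$.

Then $Z=1/2$. The band $1-\sigma<|\theta|<1+\sigma$ has probability $\sigma$, and $m$ is uniformly distributed on it. Elsewhere $m\in\{0,1\}$. Hence $\mathbb E\sqrt{m(1-m)}=\pi\sigma/8$ and $S^\star=32/(\pi^2\sigma^2)$.

The region $\{m>z\}$ has $x_1=\sigma(1-z)^2$ and $x_2=\sigma z^2$. Taking $z=1/2$ in (3.2) gives $S_{\rm ar}\ge2/\sigma$.

Conversely, the Neyman–Pearson lemma shows that every region has $\sqrt{x_1}+\sqrt{x_2}\ge\sqrt\sigma$. Since $p\ge x_1/2$ and $1-p\ge x_2/2$, the bounds (3.4) force $x_1,x_2\to0$ and $p\to1/2$ whenever $S\to\infty$. The second bound then gives $S\le(2+o(1))/\sigma$. Thus, as $\sigma\to0$,
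$$S_{\rm ar}\sim\frac2\sigma,\qquad S^\star\sim\frac{8}{\pi^2}\,S_{\rm ar}^2 .$$

### 5.2. Unequal simulation costs

The constant-cost assumption in Theorem 3.2 cannot be dropped. Take three equally likely types of proposal, with $m=0,1,\tfrac12$ and respective costs $1,1,\delta$, where $\delta\le1$. Then $\phi_1\le1/2$ and $S^\star\ge12/\delta$.

For any region $A$, one of the two cells contains at least half of the third type. Its misclassification probability is therefore at least $1/12$. Let $j$ be its early decision.

If this cell also contains half of the type with $m=j$, it contributes at least $1/6$ to $\mathbb E(c)$. Otherwise the other cell contains half of that type, and has both misclassification probability and cost contribution at least $1/6$. In either case $\phi\ge1/72$, so $S_{\rm ar}\le36$ for every $\delta$.

The failure comes from tying the continuation probability to the early decision. Theorem 4.2, which allows the two to use different regions, still applies.

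## 6. Discussion and conclusions

With the ESS criterion, constant high-fidelity cost and negligible low-fidelity cost, the best early accept/reject speed-up can be squared, up to the sharp factor $K$, and cannot be improved further. For a fixed admissible early decision, $R$ continuation probabilities guarantee the power $1-1/R$ of the unrestricted speed-up, up to a constant. No larger power can be guaranteed. A fixed fraction of that speed-up requires logarithmically many values in the worst case.

These statements concern a fixed coupling, a large budget and optimal tuning. They do not include the cost of learning $m$ or the thresholds. They matter most when the low-fidelity model is very cheap. In the two examples of [3] it costs about 17% as much as the high-fidelity model, so the limit $1/\rho$ is already below seven.

For each fixed $R\ge3$, Theorem 4.3 gives the loss only to within an absolute factor. The exact constants in these cases remain open.

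## Appendix A. The ceiling and the low-fidelity cost

*Proof of Proposition 2.1.* (i) The conditional second moment of the weight is at least $m^2+m(1-m)/\eta$, with equality when $g=m$. Cauchy–Schwarz gives $S\le S^\star$. The second moment is also at least $m$, and the cost is at least $\tilde c$, so $S\le1/\rho$.

If $\rho=0$, take $g=m$ and $\eta=\lambda\zeta_n$, where $\zeta_n$ is $|\Delta|\sqrt{m(1-m)/c}$ clipped to $[1/n,n]$. Letting $\lambda\to0$ removes the contribution of $m^2$ from $\phi$. Letting $n\to\infty$ then gives $S\to S^\star$, as in (2.4).

(ii) We use the van Trees inequality [13]. Consider a regular one-parameter family with Fisher information $\mathcal I(s)$ and a smooth target $\bar F_s$. Let $\varpi$ be a smooth prior density on a compact interval, vanishing at its endpoints and with finite Fisher information $\mathcal I_\varpi$. Then every estimator has Bayes mean squared error at least
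$$\frac{\big(\int\bar F_s'\,\varpi(s)\,ds\big)^2}{\int\mathcal I(s)\,\varpi(s)\,ds+\mathcal I_\varpi}.$$

Fix $n\ge1$ and $0<\delta'\le\delta$, and put
$$h={\rm sign}(\Delta)\min\Big\{n,\sqrt{\frac{c}{m(1-m)}}\Big\},\qquad \xi=h\,(w-m).$$
For $|s|\le\delta'/n$, tilt the conditional law of output and cost by the density $1+s\xi$. The resulting simulators lie in $\mathcal N_\delta$. Their acceptance probabilities are $m+s\,h\,m(1-m)$, so $\bar F_s$ is smooth and
$$\bar F_0'=\mathbb E\big(\Delta h\,m(1-m)\big)/Z .$$

Relative to $s=0$, the algorithm's record has density $\prod_i(1+s\xi_i)$. There are boundedly many factors, each bounded away from zero, so the family is regular.

The score is a sum of martingale differences $\xi_i/(1+s\xi_i)$, with conditional variances at most $c(X_i)/(1-\delta')$. The conditional mean cost of the $i$th simulation is at least $(1-\delta')c(X_i)$. Hence $\mathcal I(s)\le B/(1-\delta')^2$.

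Apply the van Trees inequality and multiply by $B$. Let $B\to\infty$, then $\delta'\to0$, then $n\to\infty$. By monotone convergence, the bound tends to
$$\big(\mathbb E\,|\Delta|\sqrt{c\,m(1-m)}\big)^2/Z^2=\phi_1/(Z^2S^\star).\qquad∎$$

*Proof of Lemma 2.2.* Let $v\ge1$ be the first factor in (2.1) divided by $\mathbb E(\Delta^2m)$. We may assume that it is finite. Let $T=\mathbb E(\eta c)/(\tilde c+\mathbb E(c))$, so that $vT=(1-\rho)/S^0(g,\eta)$.

For $\lambda\ge1$ we have $1/\eta'-1\le(1/\eta-1)/\lambda$ and $\eta'\le\lambda\eta$. Therefore
$$1/S(g,\eta')\le\Big(1+\frac{v-1}{\lambda}\Big)(\rho+\lambda T).$$
If $(v-1)\rho\ge T$, take $\lambda^2=(v-1)\rho/T$. The right side is then $(\sqrt\rho+\sqrt{(v-1)T})^2$. Otherwise take $\lambda=1$, and the right side is
$$\rho+vT+(v-1)\rho\le\rho+vT+\sqrt{(v-1)\rho T}.$$
Both values are at most $(\sqrt\rho+\sqrt{vT})^2$. ∎

## Appendix B. Rounding when $\log S$ has order $R^2$

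We prove the upper bound in Theorem 4.3(iii) when $t/R\to a\in(0,\infty)$. Fix $M'>M(a)$.

**A profile for the grid.** We first construct a smooth function $\Psi(x,\omega)$ on $[0,1]\times\mathbb R$, independent of $R$, such that
$$\Psi(x,\omega+1)=\Psi(x,\omega)+2a,\qquad e^{\Psi_x/2}\le\frac{e}{2}M'\,\Psi_\omega,\qquad \Psi(0,0)<-a,\qquad\Psi(1,0)>a .\tag{B.1}$$
Subscripts denote partial derivatives. For $x>0$ define
$$\Phi(x,\omega)=\min_{n\in\mathbb Z,\ n>\omega}\Big\{2an-2x\log\frac{n-\omega}{x}\Big\}.$$

The expression in braces tends to infinity both as $n\to\infty$ and as $n-\omega\downarrow0$, locally uniformly. So $\Phi$ is locally a minimum of finitely many smooth functions, and is locally Lipschitz. Differentiating each of them shows that
$$e^{\Phi_x/2}=\frac e2\,\Phi_\omega\quad\text{almost everywhere}.$$
The definition also gives
$$\Phi(x,\omega+1)=\Phi(x,\omega)+2a,\qquad \Phi(1,0)=2a-2\log M(a).$$
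Taking $n=0$ shows that $\Phi(\delta,-\delta)\le0$ for every $\delta>0$.

For small $\delta$, the function $\Phi(x+\delta,\omega-\delta)+2x\log M'$ therefore increases by more than $2a$ from $(0,0)$ to $(1,0)$. Convolve it with a smooth probability density whose support is small enough to preserve this strict inequality. By Jensen's inequality, the result satisfies the differential inequality in (B.1). Adding a suitable constant gives $\Psi$.

By (B.1), $\Psi_\omega$ is positive and periodic in $\omega$. It is therefore uniformly continuous and bounded away from zero.

**The grid.** The function $\psi=\Psi-2a\omega$ has period one in $\omega$. Set
$$q(s)=2ts-L+R\,\psi(s/R,s),\qquad 0\le s\le R .$$
With derivatives evaluated at $(s/R,s)$, we have uniformly in $s$
$$q'(s)=R\big(\Psi_\omega+o(1)\big),\qquad q(s+1)-q(s)=2t+\Psi_x+o(1).$$
In particular, $q$ is increasing for large $R$.

In the integrals defining $E_+(s)$ and $E_-(s)$, substitute $v=s+1-v'/R$ and $v=s+v'/R$, respectively. The lower bound on $\Psi_\omega$ gives a uniform exponential majorant in $v'$. Uniform continuity and periodicity of $\Psi_\omega$ then give
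$$E_+(s)=(1+o(1))\frac{e^{q(s+1)}}{R\,\Psi_\omega},\qquad E_-(s)=(1+o(1))\frac{e^{-q(s)}}{R\,\Psi_\omega},$$
uniformly in $s$. By (B.1),
$$\kappa\le(1+o(1))\,\frac e2\,M'\,\frac{e^t}{R}.$$

The two end terms in Lemma 4.6 satisfy
$$e^LE_+(0)\le e^{L+q(1)}=e^t\,e^{R(a+\Psi(0,0)+o(1))},$$
$$e^LE_-(R-1)\le e^{L-q(R-1)}=e^t\,e^{R(a-\Psi(1,0)+o(1))}.$$
Both are $o(e^t/R)$, by the last two conditions in (B.1). Lemma 4.6 now gives
$$\limsup\ R\,e^{-t}\sqrt{\mathcal L_R(S)}\le\frac e2\,M' .$$
Letting $M'\downarrow M(a)$ completes the proof. ∎
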